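# On the Stability and Generalization of Triplet Learning with Hard Example Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

Triplet models are commonly trained on the hardest triplets of a batch, whereas their stability theory concerns the average over all triplets. The optimal bound for pointwise learning transfers to batches of size $b$, but its stability term is then multiplied by $b$. We remove this factor. For every $\gamma$-uniformly stable algorithm with loss in $[0,M]$ and every submodular mining rule, the generalization error is
$$O\Big(\gamma\log(1/\delta)+M\sqrt{b\log(1/\delta)/n}\Big)$$
with probability $1-\delta$, where $n$ is the smaller of the positive and negative sample sizes. The rules covered include the plain average and batch-hard, top-fraction and softmax mining. The bound is optimal in all parameters for batch-hard mining, and it fails without submodularity. It also extends to unbounded losses. The main tool is a new local moment inequality, proved by Abel–Gončarov interpolation. We apply the result to stochastic gradient descent (SGD), regularized risk minimization (RRM) and triplet metric learning.

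## 1 Introduction

Triplet learning fits a model to comparisons among an anchor, a positive example and a negative example. Most triplets soon become easy, so practical methods concentrate on the hard ones (Schroff, Kalenichenko, and Philbin 2015). Batch-hard mining, for example, keeps only the worst triplet of each anchor in a batch (Hermans, Beyer, and Leibe 2017). The resulting objective is a nonlinear, usually nonsmooth function of many dependent triplet losses.

Chen et al. (2023) began the stability analysis of triplet learning. Their main theorem concerns the average over all triplets. For a $\gamma$-uniformly stable algorithm with about $n$ examples of each sign, it gives generalization error $O(\gamma p\log n+M\sqrt{p/n})$. Here $p=\log(e/\delta)$ and $M$ bounds the expected loss.

Nguyen-Cung and Nguyen (2026a,b) have since proved the optimal pointwise bound $O(\gamma p+M\sqrt{p/n})$ for bounded losses. If each batch of size $b$ is treated as one observation, their theorem gives $O(b\gamma p+M\sqrt{bp/n})$ for a mined objective. This removes the logarithm at the price of a factor $b$. The price is high, because training on hard examples already makes $\gamma$ grow with $b$.

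We show that mining leaves the order of the stability term unchanged. Our contributions are as follows.

- *A stability term independent of the mining rule.* Under the same notion of uniform stability, the stability term is $O(\gamma p)$, with a universal constant, for all batch sizes and all submodular mining rules. The loss only needs a finite moment.
- *Matching lower bounds.* We determine the worst-case error of batch-hard mining up to universal constants, and show that submodularity cannot be dropped. We also show that the bound of Chen et al. needs a correction for unbounded losses and very unequal sample sizes, and we give a corrected bound.
- *Bounds for SGD and RRM.* For batch-hard metric learning we obtain excess risk $O(\sqrt{b/n})$. The batchwise use of the pointwise theorem gives $O(b/\sqrt n)$.

## 2 Related Work

**Triplet and contrastive learning.** The analysis of Chen et al. (2023) builds on the pairwise theory of Lei, Ledent, and Kloft (2020). For contrastive losses, Lei et al. (2023) give Rademacher complexity bounds that depend only logarithmically on the number of negatives. Hieu and Ledent (2025) allow examples to be reused across tuples. Li et al. (2026) obtain bounds that improve with the number of negatives, using a stability argument for the error caused by sampling them. Our question concerns an arbitrary uniformly stable learner, with no assumption on the hypothesis class.

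**Generalization and algorithmic stability.** The high-probability bound of Bousquet and Elisseeff (2002) was sharpened by Feldman and Vondrák (2019) and by Bousquet, Klochkov, and Zhivotovskiy (2020). Nguyen-Cung and Nguyen (2026a) removed the last logarithm. They proved that for pointwise losses in $[0,M]$ and $p\ge2$, the $L_p$ norm of the error is at most $33\gamma p+M\sqrt{2p/n}$. Their second paper (2026b) gives Hilbert-valued and variance-sensitive versions. Matching lower bounds appear there and in Dewasurendra (2026). These are the closest results to ours. They measure sensitivity by a supremum over all samples. Mining requires a local measure, since only the currently hard examples are sensitive, and the set of hard examples moves with the sample.

## 3 Preliminaries

We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$, and $\|\cdot\|_p$ for the $L_p$ norm of a random variable. All maps are assumed measurable. The notation is collected in Supplementary Material A.

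### 3.1 Triplet learning with mining

The training set $S$ consists of $n_+$ positive examples with law $P_+$ and $n_-$ negative examples with law $P_-$, all independent. A model $w\in\mathcal W$ has triplet loss $\ell(w;z^+,\tilde z^+,z^-)\ge0$.

A batch $B$ has $b_+$ positive slots and $b_-$ negative slots, where $2\le b_+\le n_+$ and $1\le b_-\le n_-$. Its triplets are indexed by
$$\mathcal T=\{(i,j,k): i,j\in[b_+],\ i\ne j,\ k\in[b_-]\}.$$
Let $v(w;B)\in\mathbb R^{\mathcal T}$ be the array of their losses. For a slot $s$, let $\mathbf 1_s\in\mathbb R^{\mathcal T}$ indicate the triplets that contain $s$.

**Definition 1 (Mining rule).** A *submodular mining rule* is a function $\Phi:\mathbb R^{\mathcal T}\to\mathbb R$ such that:

1. $\Phi$ is invariant under permutations of the positive slots and of the negative slots;
2. $\Phi$ is nondecreasing, $\Phi(0)=0$, and $\Phi(v+t\mathbf 1)=\Phi(v)+t$ for all $t\in\mathbb R$;
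3. $\Phi(v\vee v')+\Phi(v\wedge v')\le\Phi(v)+\Phi(v')$, where $\vee$ and $\wedge$ are the entrywise maximum and minimum.

Its *hardness parameters* $h_\pm$ are the least numbers such that $\Phi(v+t\mathbf 1_s)-\Phi(v)\le th_\pm/b_\pm$ for all $v$, all $t\ge0$ and all slots $s$ of sign $\pm$. Condition 2 gives $h_\pm\le b_\pm$.

For smooth $\Phi$, condition 2 says that $\nabla\Phi$ is a probability vector of weights on the triplets. Condition 3 says that making one triplet harder never raises the weight of another. Such functions belong to the L-convex family of Murota (2003). The main examples are the following, where $0<\alpha\le1$ and $\lambda>0$.

| Rule | $\Phi(v)$ | $h_+$ | $h_-$ |
|---|---|---|---|
| No mining | $\operatorname{mean}_{i,j,k}v_{ijk}$ | $2$ | $1$ |
| Batch-hard | $\operatorname{mean}_i\max_{j,k}v_{ijk}$ | $b_+$ | $b_-$ |
| Top fraction $\alpha$ of negatives | $\operatorname{mean}_{i,j}\min_t\{t+\alpha^{-1}\operatorname{mean}_k(v_{ijk}-t)_+\}$ | $2$ | $\le1/\alpha$ |
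| Softmax over negatives | $\operatorname{mean}_{i,j}\lambda\log\operatorname{mean}_k e^{v_{ijk}/\lambda}$ | $2$ | $\le b_-$ |

On nonnegative arrays, the first three rules are averages of functions $\int_0^\infty\chi(\#\{\tau\in\mathcal T':v_\tau>t\})\,dt$ with $\chi$ concave and $\mathcal T'\subseteq\mathcal T$. Hence they are submodular. The fourth has nonpositive mixed second derivatives, so it is submodular as well.

The empirical and population risks are
$$R^\Phi_S(w)=\mathbb E_{B\subset S}\,\Phi(v(w;B)),\qquad R^\Phi(w)=\mathbb E_{B}\,\Phi(v(w;B)).$$
In the first, $B$ is drawn uniformly without replacement from $S$. In the second, it consists of fresh independent examples. Without mining, these are exactly the risks of Chen et al. (2023). For an algorithm $A$, we study
$$\mathrm{gen}(S)=R^\Phi(A(S))-R_S^\Phi(A(S)).$$

### 3.2 Triplet algorithmic stability

**Definition 2 (Uniform stability).** A deterministic algorithm $A$ is *$\gamma$-uniformly stable* if replacing one example of any training set $S$ changes $\ell(A(S);z^+,\tilde z^+,z^-)$ by at most $\gamma$, for every triplet.

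This is the definition of Chen et al. (2023), and it does not involve $\Phi$. For a fresh triplet independent of $S$, put
$$M_q=\|\ell(A(S);z^+,\tilde z^+,z^-)\|_q.$$
Thus $M_q\le M$ whenever $\ell\le M$. Finally, put
$$\kappa=\frac{h_+}{n_+}+\frac{h_-}{n_-},\qquad \bar\kappa=\frac{b_+}{n_+}+\frac{b_-}{n_-}\ \ge\kappa .$$

## 4 Main Results

We state the general bound first, then its optimality, and then its consequences for SGD and RRM. The proofs are in Supplementary Material B.

### 4.1 Stability-based generalization bounds

The starting point is a pointwise inequality. We write $Pf=\int f\,dP$.

**Lemma 1 (Local moment inequality).** *Let $m\ge2$ be even, $n\ge m$, and $S=(Z_1,\dots,Z_n)\sim P^n$. Let $f_S,\rho_S,g_S$ be real functions indexed by samples. Suppose that*
$$|f_{S'}(z)-f_{S''}(z)|\le\rho_S(z),\qquad |f_{S'}(z)|\le g_S(z)$$
*for all $S$ and $z$, whenever $S'$ and $S''$ differ from $S$ in at most $m$ places and from each other in at most one. Then*
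$$\Big\|\frac1n\sum_{i=1}^nf_S(Z_i)-Pf_S\Big\|_m\lesssim m\|P\rho_S\|_m+\sum_{r\in\{2,m\}}\Big(\frac mn\Big)^{1-1/r}\big\|(Pg_S^r)^{1/r}\big\|_m .$$

The sensitivity is measured only within distance $m$ of $S$, and it enters only through its mean over the test point. Both features are used in the main theorem.

**Theorem 1.** *Let $A$ be $\gamma$-uniformly stable and let $\Phi$ be a submodular mining rule. Let $p\ge2$ and $q=4p+\log|\mathcal T|$. Then*
$$\|\mathrm{gen}(S)\|_p\lesssim\gamma p+M_q\sqrt{p\bar\kappa}.\tag{1}$$
*If $8pb_+\le n_+$ and $8pb_-\le n_-$, then moreover*
$$\|\mathrm{gen}(S)\|_p\lesssim\gamma p+M_q\sqrt{p\kappa}.\tag{2}$$
*For $\delta\in(0,1/e)$ and $p=\log(e/\delta)$, the same bounds hold for $|\mathrm{gen}(S)|$ with probability at least $1-\delta$.*

**Remark 1.** Table 1 compares Theorem 1 with earlier work. Its second row is obtained by cutting a random permutation of the sample into disjoint batches. The algorithm is $O(b\gamma)$-stable with respect to these batches, so the pointwise theorem applies, and one then averages over the permutation. For bounded losses and constant $b$, Theorem 1 therefore already follows from Nguyen-Cung and Nguyen (2026a). Our improvement is the removal of all dependence on $b$ from the stability term.

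| Reference | Objective | Bound |
|---|---|---|
| Chen et al. (2023) | no mining | $\gamma p\log n+M\sqrt{p/n}$ |
| Nguyen-Cung and Nguyen (2026a), applied to batches | mined | $b\gamma p+M\sqrt{bp/n}$ |
| Theorem 1 | mined | $\gamma p+M\sqrt{hp/n}$ |
| Theorem 2 (lower bound) | batch-hard | $\min\{M,\gamma p+M\sqrt{bp/n}\}$ |

*Table 1: Orders of the error for $\ell\le M$, $n_\pm\asymp n$, $b_\pm\asymp b$ and $8pb_\pm\le n_\pm$. Here $h=\max\{h_+,h_-\}\lesssim b$.*

The theorem also covers mining over the whole training set. Let $R_S^\alpha(w)$ be the top-fraction rule applied to the batch $B=S$. Its population counterpart is the expected conditional value at risk,
$$R^\alpha(w)=\mathbb E_{z^+,\tilde z^+}\min_t\big\{t+\alpha^{-1}\mathbb E_{z^-}(\ell(w;z^+,\tilde z^+,z^-)-t)_+\big\}.$$

**Corollary 1.** *If $A$ is $\gamma$-uniformly stable and $\ell\le M$, then for all $\alpha\in(0,1]$ and $p\ge2$,*
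$$\|R^\alpha(A(S))-R_S^\alpha(A(S))\|_p\lesssim\gamma p+M\sqrt{\frac p{n_+}+\frac p{\alpha n_-}}.$$

The function $\alpha^{-1}(\ell-t)_+$ is only $\gamma/\alpha$-stable, yet $\alpha$ does not appear in the stability term.

Next we specialize to the hypotheses of Chen et al. Let $n_{\min}$ and $n_{\max}$ be the smaller and the larger of $n_\pm$.

**Corollary 2.** *Let $A$ be $\gamma$-uniformly stable, with $\mathbb E_S\ell(A(S);z^+,\tilde z^+,z^-)\le M$ for every triplet. Without mining, for $\delta\in(0,1/e)$ and with probability at least $1-\delta$,*
$$|\mathrm{gen}(S)|\lesssim\gamma\sqrt{\frac{n_{\max}}{n_{\min}}}\log\frac1\delta+M\sqrt{\frac{\log(1/\delta)}{n_{\min}}}.$$

**Remark 2.** For $n_+\asymp n_-$, this is Theorem 1 of Chen et al. (2023) without its logarithm. That theorem is stated for all sample sizes, with a factor of order $\log n_{\max}$ in place of $\sqrt{n_{\max}/n_{\min}}$. In that generality it does not hold: Section B.4 gives a counterexample, for which Corollary 2 is tight. Their proof applies a moment inequality to one sample with the other held fixed, whereas $M$ bounds only the mean over both samples. For bounded losses, (1) shows that neither factor is needed.

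### 4.2 Optimality

**Theorem 2.** *Let $\Phi$ be the batch-hard rule. Fix $n_\pm$, $b_\pm$, $\gamma\ge0$, $M>0$ and $p\ge2$. The supremum of $\|\mathrm{gen}(S)\|_p$ over all distributions, all losses in $[0,M]$ and all $\gamma$-uniformly stable algorithms is, up to universal constants,*
$$\min\{M,\ \gamma p+M\sqrt{p\bar\kappa}\}.$$

**Remark 3.** Condition 3 cannot be omitted from Definition 1. The median over the negatives satisfies conditions 1 and 2, so its batch loss is $\gamma$-stable. Nevertheless, its error can remain of order $\gamma\sqrt{b_-}$ as $n_\pm\to\infty$ (Section B.4). Hence no argument that uses only the stability and boundedness of the batch loss can prove Theorem 1.

### 4.3 Generalization bounds for SGD

In this subsection and the next, $\mathcal W$ is a closed convex subset of a Euclidean space. The loss is convex and $L$-Lipschitz in $w$, and takes values in $[0,M]$. The batch loss $w\mapsto\Phi(v(w;B))$ is then also convex and $L$-Lipschitz (Section B.5). No smoothness is assumed. We fix $\delta\in(0,1/e)$ and $p=\log(e/\delta)$.

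Projected SGD starts at a fixed point and takes $T$ steps of size $\eta$. Each step uses an independent uniform batch from $S$ and a subgradient of its batch loss of norm at most $L$.

**Theorem 3.** *Let the output be the last or the averaged iterate of SGD. With probability at least $1-2\delta$,*
$$|\mathrm{gen}(S)|\lesssim\eta L^2p\Big(\sqrt T+T\bar\kappa+\log\frac{n_++n_-}\delta\Big)+M\sqrt{p\bar\kappa}.$$

### 4.4 Generalization bounds for RRM

For $\sigma>0$, let $A(S)$ minimize $R_S^\Phi(w)+\frac\sigma2\|w\|^2$ over $\mathcal W$.

**Theorem 4.** *RRM is $4L^2\kappa/\sigma$-uniformly stable. If $8pb_\pm\le n_\pm$, then for each fixed $w^*\in\mathcal W$, with probability at least $1-\delta$,*
$$R^\Phi(A(S))-R^\Phi(w^*)\lesssim\frac{L^2p\kappa}\sigma+\sigma\|w^*\|^2+M\sqrt{p\kappa}.$$

## 5 Applied to Triplet Metric Learning

Suppose that the inputs have norm at most $X$. Let $\mathcal W$ be the set of positive semidefinite matrices of Frobenius norm at most $r$. Put $d_w(x,x')=(x-x')^\top w(x-x')$, and consider the hinge loss with margin $\zeta\ge0$,
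$$\ell=\big(d_w(x^+,\tilde x^+)-d_w(x^+,x^-)+\zeta\big)_+ .$$
This loss is convex, $8X^2$-Lipschitz, and at most $\zeta+4X^2r$.

**Corollary 3.** *For batch-hard RRM with $\sigma=X^2\sqrt{p\bar\kappa}/r$ and $p=\log(e/\delta)$, with probability at least $1-\delta$,*
$$R^\Phi(A(S))-\min_{w\in\mathcal W}R^\Phi(w)\lesssim(\zeta+X^2r)\sqrt{\Big(\frac{b_+}{n_+}+\frac{b_-}{n_-}\Big)\log\frac e\delta}.$$

This follows from Theorem 4 when $8pb_\pm\le n_\pm$, and from the bound on the loss otherwise.

At fixed confidence, the second row of Table 1 would give $b^2/(\sigma n)+\sigma+\sqrt{b/n}$, which is at best of order $b/\sqrt n$. Corollary 3 thus extends the range in which the guarantee tends to zero from $b=o(\sqrt n)$ to $b=o(n)$.

## 6 Conclusion

Uniform stability controls every submodular mined triplet risk with the stability term $\gamma\log(1/\delta)$, the same as for a pointwise average. For bounded losses, the choice of rule affects only the sampling term. Both terms are optimal for batch-hard mining. Two questions remain open: whether the sharper form (2) holds for all rules without a restriction on the batch size, and what can be proved for discontinuous rules such as semi-hard selection.

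---

# Supplementary Material

## A. Notations

| Notation | Description |
|---|---|
| $n_\pm,\ b_\pm,\ h_\pm$ | sample sizes, batch sizes, hardness parameters |
| $\mathcal T,\ v(w;B)$ | the triplets of slots, and the array of their losses |
| $\tau\ni s,\ \mathbf 1_s$ | triplet $\tau$ contains slot $s$; the indicator of such triplets |
| $\kappa,\ \bar\kappa$ | $h_+/n_++h_-/n_-$ and $b_+/n_++b_-/n_-$ |
| $M_q$ | $L_q$ norm of the loss of $A(S)$ on a fresh triplet |
| $S^J$ | $S$ with $Z_i$ replaced by an independent copy $Z_i'$ for each $i\in J$ |
| $J+i,\ \partial_J$ | $J\cup\{i\}$ and $\prod_{i\in J}\partial/\partial x_i$ |
| $\lvert x\rvert_1,\lvert x\rvert_2,\lvert x\rvert_\infty$ | norms of a vector or array |

## B. Proofs of Main Results

Section B.1 proves Lemma 1 from two algebraic lemmas. Section B.2 proves Theorem 1 by applying Lemma 1 once for each slot of the batch. The remaining sections treat the corollaries, lower bounds and algorithms.

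### B.1 Proof of Lemma 1

We use the multi-affine case of multivariate Gončarov polynomials (see Lorentz, Tringali, and Yan 2017). Suppose that a node $y(K)\in\mathbb R^n$ is given for every $K\subseteq[n]$. For $J\subseteq[n]$, let $G_J$ be the multi-affine polynomial in $(x_i)_{i\in J}$ satisfying
$$\partial_KG_J(y(K))=\mathbb I[K=J]\qquad(K\subseteq J).\tag{3}$$
In the monomial basis, this system is triangular with unit diagonal. So $G_J$ exists, is unique, and is homogeneous of degree $|J|$ jointly in $x$ and the nodes. Part (c) below adapts the classical estimate of Gončarov (1930).

**Lemma 2.**

*(a) For $I\subseteq[n]$, we have $\prod_{i\in I}x_i=\sum_{J\subseteq I}G_J(x)\prod_{i\in I\setminus J}y_i(J)$.*

*(b) For $K\subseteq J$, the polynomial $\partial_KG_J$ involves only the variables $x_i$ and the numbers $y_i(K')$ with $i\in J\setminus K$ and $K\subseteq K'\subseteq J$.*

*(c) Let $|J|=k\ge1$. If $|y_i(K+j)-y_i(K)|\le\rho_i$ for all $i,j\in J$ and $K\subseteq J$, then $|G_J(y(J))|\le(2k)^k\prod_{i\in J}\rho_i$.*

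*Proof.* Equation (3) also holds for $K\not\subseteq J$, since the derivative then vanishes. The two sides of (a) therefore have the same derivative $\partial_K$ at $y(K)$ for every $K\subseteq I$, and so they coincide.

For (b), note that $\partial_KG_J$ is determined by the equations (3) indexed by the supersets of $K$.

For (c), we prove the following claim by induction on $r=|J\setminus K|$. If $d\ge0$ and $|x_i-y_i(K)|\le d\rho_i$ for all $i\in J$, then
$$|\partial_KG_J(x)|\le(d+r)^r\prod_{i\in J\setminus K}\rho_i .$$
For $r=0$, both sides equal $1$. For $r\ge1$, the polynomial $\partial_KG_J$ vanishes at $y(K)$, so we integrate its gradient along the segment from $y(K)$ to $x$. At time $\theta\in[0,1]$, coordinate $i$ is within $(\theta d+1)\rho_i$ of $y_i(K+j)$. The induction hypothesis gives
$$|\partial_KG_J(x)|\le\prod_{i\in J\setminus K}\rho_i\int_0^1rd\,(\theta d+r)^{r-1}\,d\theta\le(d+r)^r\prod_{i\in J\setminus K}\rho_i.$$
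Now take $K=\emptyset$, $x=y(J)$ and $d=k$. ∎

For $x\in\mathbb R^n$, let $E_j^J$ be the $j$-th elementary symmetric polynomial of $(x_i)_{i\notin J}$. We set $E_0^J=1$, $E_{-1}^J=0$ and $E_j=E_j^\emptyset$. Put
$$\Sigma=\sum_ix_i,\qquad\nu=\sqrt m\,|x|_2+m|x|_\infty .$$
Upper bounds like (a) below are known (see Gopalan and Yehudayoff 2014). We also need the ratio estimate (b).

**Lemma 3.** *Let $m\le n$ be even.*

*(a) If $t\ge\max\{|\Sigma|,8\nu\}$ and $|J|+j\le m$, then $j!\,|E_j^J|\le(2t)^j$.*

*(b) If $|\Sigma|>8\nu$, then $m!E_m\ge(|\Sigma|/2)^m$. Moreover, $|E^J_{m-k}|\le(3m/|\Sigma|)^kE_m$ whenever $|J|=k\le m$.*

*Proof.* Let $\Sigma_J=\sum_{i\notin J}x_i$, so that $|\Sigma_J-\Sigma|\le\nu$ for $|J|\le m$. We use the identities
$$E_j^J=E_j^{J+i}+x_iE_{j-1}^{J+i}\quad(i\notin J),\qquad jE_j^J=\Sigma_JE_{j-1}^J-\sum_{i\notin J}x_i^2E_{j-2}^{J+i}.\tag{4}$$

Part (a) is immediate for $j\le1$. For $j\ge2$, the second identity and induction give
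$$j!\,|E_j^J|\le\tfrac98t(2t)^{j-1}+\tfrac1{64}t^2(2t)^{j-2}\le(2t)^j.$$

For (b), we may assume $\Sigma>0$ because $m$ is even. We show by induction on $j\ge1$ that
$$jE_j^J\ge\tfrac12\Sigma E_{j-1}^J>0\qquad(|J|+j\le m).\tag{5}$$
Since $|x_i|\le\Sigma/(8m)$, inequality (5) at level $j$ and the first identity in (4) imply
$$E_j^{J+i}\le\tfrac43E_j^J\qquad(|J|+1+j\le m).\tag{6}$$
This also holds trivially for $j=0$.

For $j=1$, (5) follows from $\Sigma_J\ge7\Sigma/8$. For $j\ge2$, the previous levels give
$$E_{j-2}^{J+i}\le\tfrac43E_{j-2}^J\le\frac{8m}{3\Sigma}E_{j-1}^J.$$
Since $m|x|_2^2\le\Sigma^2/64$, the second identity in (4) yields $jE_j^J\ge(\frac78-\frac1{24})\Sigma E_{j-1}^J$. This proves (5).

Iterating (5) gives the first assertion of (b). Applying (6) and then (5), each $k$ times, gives
$$0<E_{m-k}^J\le(4/3)^k(2m/\Sigma)^kE_m. \qquad∎$$

**Proof of Lemma 1.** We may assume that the right-hand side is finite. Replacing $f,\rho,g$ by $f-Pf$, $\rho+P\rho$, $g+Pg$, we may also assume $Pf_S=0$. Put $\beta(S)=P\rho_S$.

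*Step 1: an exact identity.* Choose the random nodes $y_i(K)=f_{S^K}(Z_i)$. They belong to $L_m$, because $|y_i(K)|\le g_{S^{K+i}}(Z_i)$ and $Z_i$ is independent of $S^{K+i}$. All the products below are therefore integrable.

For $|J|\le m$, define a function $V_J$ of the sample by
$$V_J(S^J)=\mathbb E[G_J(0)\mid S^J].$$
In particular, $V_\emptyset=1$.

Evaluate Lemma 2(a) at the origin, with $|I|=m$, and take expectations. The factor $\prod_{i\in I\setminus J}y_i(J)$ is a function of $S^J$, and $S^J$ has the law of $S$. Hence
$$0=\sum_{J\subseteq I}\mathbb E\Big[V_J(S)\prod_{i\in I\setminus J}f_S(Z_i)\Big].$$
From now on, let $x_i=f_S(Z_i)$. Summing over all $I$ of size $m$ gives
$$\mathbb E\,\Xi=0,\qquad\text{where }\ \Xi=\sum_{|J|\le m}V_J(S)\,E^J_{m-|J|}.\tag{7}$$
This identity plays a role similar to the moment identities for Skorohod integrals (Privault 2009).

*Step 2: the coefficients are small.* Let $|J|=k\ge1$. Taylor's formula at $y(J)$ reads
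$$G_J(0)=\sum_{K\subseteq J}\partial_KG_J(y(J))\prod_{i\in K}\big(-f_{S^J}(Z_i)\big).$$
Consider a term with $K\ne\emptyset$, and pick $i\in K$. By Lemma 2(b), the variable $Z_i$ appears in this term only in the factor $f_{S^J}(Z_i)$. That factor has mean zero in $Z_i$, and $S^J$ does not involve $Z_i$. So only $K=\emptyset$ survives the conditioning:
$$V_J(S^J)=\mathbb E[G_J(y(J))\mid S^J].$$

Every $S^K$ with $K\subseteq J$ lies within distance $m$ of $S^J$. Thus Lemma 2(c) applies with $\rho_i=\rho_{S^J}(Z_i)$. Given $S^J$, these $k$ variables are independent with mean $\beta(S^J)$. It follows that, almost surely, $|V_J(S)|\le(2k\beta(S))^k$ and
$$\sum_{|J|=k}|V_J(S)|\le\binom nk(2k\beta)^k\le(6n\beta)^k.\tag{8}$$

*Step 3: a moment bound.* Let $t=8\nu+54mn\beta$. If $|\Sigma|>t$, then Lemma 3(b) and (8) give
$$m!\,\Xi\ge m!E_m\Big(1-\sum_{k\ge1}3^{-k}\Big)\ge\tfrac12(|\Sigma|/2)^m.$$
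If $|\Sigma|\le t$, then Lemma 3(a) and (8) give
$$m!\,|\Xi|\le\sum_{k=0}^m(6mn\beta)^k(2t)^{m-k}\le2(2t)^m .$$
By (7), $\mathbb E\big[|\Sigma|^m\,\mathbb I[|\Sigma|>t]\big]\le4^{m+1}\mathbb Et^m$. Therefore
$$\|\Sigma\|_m\le9\|t\|_m\lesssim mn\|\beta\|_m+\|\nu\|_m.\tag{9}$$

*Step 4: bounding $\nu$.* Write $N_r=\|(Pg_S^r)^{1/r}\|_m$. Since $|x_i|\le g_{S^{\{i\}}}(Z_i)$, we have $\mathbb E|x|_\infty^m\le nN_m^m$.

Next, expand $(\sum_ix_i^2)^{m/2}$. In a monomial with index set $J$, bound each $|x_i|$ by $g_{S^J}(Z_i)$, and then exchange $Z_i$ with $Z_i'$ for $i\in J$. This gives
$$\mathbb E|x|_2^m\le\mathbb EH^{m/2},\qquad H=\sum_i\xi_i,\quad\xi_i=g_S(Z_i')^2.$$

Given $S$, the $\xi_i$ are independent. For an integer $r\ge2$, convexity gives $H^{r-1}\le(H-\xi_i)^{r-1}+(r-1)\xi_iH^{r-2}$. Multiply by $\xi_i$ and sum over $i$. Conditionally on $S$, this yields
$$\mathbb EH^r\le nPg_S^2\;\mathbb EH^{r-1}+(r-1)\,\mathbb E\big[H^{r-1}\max_i\xi_i\big].$$
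By Hölder's inequality, the conditional $L_r$ norm of $H$ is at most $nPg_S^2+r(nPg_S^{2r})^{1/r}$. This also holds for $r=1$. Taking $r=m/2$, we conclude that
$$\|\nu\|_m\lesssim\sqrt{mn}\,N_2+mn^{1/m}N_m.$$
Insert this in (9), divide by $n$, and use $m^{1/m}\le2$. ∎

### B.2 Proof of Theorem 1

By condition 2, $\Phi$ is $1$-Lipschitz for $|\cdot|_\infty$. Convolve it with an isotropic Gaussian of small variance, and subtract the value at $0$. This preserves Definition 1, does not increase $h_\pm$, and approximates $\Phi$ uniformly. We may therefore assume that $\Phi$ is smooth. Define the weight of a slot $s$ by
$$W_s(v)=\sum_{\tau\ni s}\partial_\tau\Phi(v).$$

**Lemma 4.**

*(a) For a slot of sign $\pm$, we have $0\le W_s\le h_\pm/b_\pm\le1$. The weights of the slots of one sign sum to at most $2$. The function $\Phi$ is convex.*

*(b) $W_s$ is nondecreasing in the entries $\tau\ni s$ and nonincreasing in the other entries. If $|v'-v|_\infty\le r$, then $W_s(v')\le W_s(v+2r\mathbf 1_s)$.*

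*(c) Fix $a\ge0$. Let $v^\circ$ be $v$ with every entry $\tau\ni s$ replaced by $-a$, and put $D(v)=\Phi(v)-\Phi(v^\circ)$. If all entries of $v$ are at least $-a$, then*
$$0\le D(v)\le\big(a+\max_{\tau\ni s}v_\tau\big)W_s(v),\qquad|\nabla D(v)|_1\le2W_s(v).$$

*Proof.* (a) The gradient of $\Phi$ is a probability vector, and each triplet contains at most two slots of one sign. Together with the definition of $h_\pm$, this gives the bounds on the weights. The Hessian has zero row sums and, by submodularity, nonpositive off-diagonal entries. It is therefore positive semidefinite.

(b) Apply the sign of the mixed derivatives to $W_s$ and to $1-W_s=\sum_{\tau\not\ni s}\partial_\tau\Phi$. This gives the two monotonicity statements. Since adding a constant to all entries does not change $W_s$,
$$W_s(v')\le W_s\big(v+r\mathbf 1_s-r(\mathbf 1-\mathbf 1_s)\big)=W_s(v+2r\mathbf 1_s).$$

(c) On the segment from $v^\circ$ to $v$, the weight is at most $W_s(v)$. Integrating along it gives the first claim. The derivatives of $D$ in the entries $\tau\ni s$ are nonnegative and sum to $W_s(v)$. The other derivatives equal $\partial_\tau\Phi(v)-\partial_\tau\Phi(v^\circ)\le0$, and their sum is $W_s(v^\circ)-W_s(v)\ge-W_s(v)$. ∎

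**Proof of Theorem 1.** Consider a batch $B$ that consists partly of distinct training examples, with indices chosen independently of $S$, and partly of fresh examples. For any one of its triplets, resampling the corresponding training examples in the input of $A$ changes the loss by at most $3\gamma$ and makes the triplet fresh. Hence
$$\big\|\max_\tau v_\tau(A(S);B)\big\|_q\le|\mathcal T|^{1/q}(M_q+3\gamma)\le e(M_q+3\gamma).\tag{10}$$
In particular, $\|\mathrm{gen}\|_p\lesssim M_q+\gamma$. This proves (1) when $8pb_\pm>n_\pm$ for some sign. Otherwise, (1) follows from (2). The tail bounds follow from Markov's inequality. So it remains to prove (2).

Let $m$ be the least even integer with $m\ge p$, and put
$$a=4m\gamma .$$
Then $m\le2p$, $q\ge2m$ and $4mb_\pm\le n_\pm$.

*Step 1: changing one slot at a time.* Each slot is given one of two types. *Training* slots are filled uniformly without replacement from $S$. *Fresh* slots are filled independently from $P_\pm$. Call one of these types *plain* and the other *boosted*. We carry out the argument for both choices.

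For a set $Q$ of slots, give the slots in $Q$ the boosted type and all other slots the plain type. Define
$$\Psi(Q)=\mathbb E_B\,\Phi\Big(v(A(S);B)+a\sum_{s'\in Q}\mathbf 1_{s'}\Big).$$
Every triplet contains three slots, so
$$\pm\mathrm{gen}(S)=3a+\Psi(\emptyset)-\Psi(\text{all slots}),\tag{11}$$
and the two choices give the two signs.

Fix $Q$ and a slot $s\notin Q$. Let $n,b,h,P$ refer to the sign of $s$, and let $Z_1,\dots,Z_n$ be the training examples of that sign. Write $z$ for the content of $s$, and $Y$ for the contents of the other slots. Put
$$v_S^t=v(A(S);(z,Y))+a\sum_{s'\in Q}\mathbf 1_{s'}+t\mathbf 1_s .$$
A type used as a subscript on $\mathbb E$ denotes expectation over $(z,Y)$, given $S$, when $s$ has that type. The law of $Y$ does not depend on the type of $s$. Thus, with $D$ from Lemma 4(c),
$$\Psi(Q)-\Psi(Q+s)=\mathbb E_{\rm plain}D(v_S^0)-\mathbb E_{\rm boosted}D(v_S^a).$$

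Among the slots with the sign of $s$, count the boosted ones in $\Psi(Q+s)$ and the plain ones in $\Psi(Q)$. Both counts include $s$, and they sum to $b+1$.

- If the first count is at least $b/2$, set $t=0$ and call the boosted type the *majority* type.
- Otherwise, set $t=-a$ and call the plain type the majority type.

In either case, give $s$ the majority type and consider the array $v_S^{t+a}$. In this array, $s$ belongs to a set of at least $b/2$ exchangeable slots. Their weights sum to at most $2$, so
$$\mathbb E_{\rm majority}W_s(v_S^{t+a})\le4/b.\tag{12}$$
This symmetry argument is in the spirit of the sampling lemma of Gärtner and Welzl (2001). It holds for every $S$. It also holds if the training slots of this sign are filled from any fixed set of at least $b$ indices.

If $t=0$, we use $D(v_S^a)\ge D(v_S^0)$. If $t=-a$, we use $D(v_S^0)\le D(v_S^{-a})+aW_s(v_S^0)$, which follows from Lemma 4(b), together with (12). In both cases,
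$$\Psi(Q)-\Psi(Q+s)\le|\Gamma|+\frac{4a}b,\qquad\Gamma=\mathbb E_{\rm training}D(v_S^t)-\mathbb E_{\rm fresh}D(v_S^t).\tag{13}$$

*Step 2: reduction to Lemma 1.* Let $I$ be a uniform subset of $[n]$ of size $\lfloor n/2\rfloor\ge m$, independent of $S$. Let $\mathbb E_Y$ denote the expectation in which the training slots of $Y$ with the sign of $s$ are filled from $I^c$ only. Define
$$f_S(z)=\mathbb E_YD(v_S^t),\qquad\phi_S^u(z)=\mathbb E_YW_s(v_S^u).$$
Choosing one index from $I$ and the others from $I^c$, and then averaging over $I$, produces a uniform tuple of distinct indices. Therefore
$$\Gamma=\mathbb E_I\Big[\frac1{|I|}\sum_{i\in I}f_S(Z_i)-Pf_S\Big].\tag{14}$$

Condition on $I$ and on all training examples other than $(Z_i)_{i\in I}$. Then $f_S$ depends on the remaining examples only through $A(S)$. Changing at most $m$ of them moves the array by at most $m\gamma=a/4$ in $|\cdot|_\infty$. By Lemma 4(b), the weight of $s$ on this whole ball is at most $W_s(v_S^{t+a/2})$. By Lemma 4(c), the hypotheses of Lemma 1 therefore hold with
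$$\rho_S=2\gamma\,\phi_S^{t+a/2},\qquad g_S(z)=\mathbb E_Y\big[\Lambda\,W_s(v_S^{t+a/2})\big],$$
where $\Lambda=4a+\max_\tau v_\tau(A(S);(z,Y))$.

*Step 3: the mean weight is $O(1/b)$.* Put $\pi=P\phi_S^{t+a/2}$. From here on, norms are taken over $(I,S)$. We claim that
$$\|\pi\|_m\le8/b.\tag{15}$$
If the majority type is fresh, this follows from (12) and the monotonicity of $W_s$.

Suppose that the majority type is training. Fix $I$, and fix $J\subseteq I$ with $|J|=m$. Exchanging $Z_i$ with $Z_i'$ for $i\in J$, and then using Lemma 4(b), gives
$$\mathbb E\pi^m=\mathbb E\prod_{i\in J}\phi_S^{t+a/2}(Z_i')=\mathbb E\prod_{i\in J}\phi_{S^J}^{t+a/2}(Z_i)\le\mathbb E\prod_{i\in J}\phi_S^{t+a}(Z_i).$$

Let $U=I^c\cup J$. For $i\in U$, let $\psi_U(i)$ be the mean of $W_s(v_S^{t+a})$ when $z=Z_i$ and the other training slots of this sign are filled from $U\setminus\{i\}$. For $i\in J$, those slots avoid $J$ with probability at least
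$$1-\frac{(b-1)(m-1)}{|U|-1}\ge1-\frac{2bm}n\ge\frac12.$$
Given this event, they are uniform in $I^c$. Hence $\phi_S^{t+a}(Z_i)\le2\psi_U(i)$.

By (12), the average of $\psi_U$ over $U$ is at most $4/b$. Now choose $I$ and $J$ uniformly. Given $S$ and $U$, the set $J$ is a uniform $m$-subset of $U$. Maclaurin's inequality therefore gives
$$\mathbb E_J\prod_{i\in J}\psi_U(i)\le(4/b)^m.$$
This proves (15).

*Step 4: summing over the slots.* Let $\bar\Lambda=(\mathbb E_{z\sim P}\mathbb E_Y\Lambda^q)^{1/q}$. By (10), $\|\bar\Lambda\|_q\lesssim M_q+m\gamma$.

Let $r\in\{2,m\}$. Jensen's and Hölder's inequalities, together with $W_s\le h/b\le1$, give
$$Pg_S^r\le(h/b)^{r-1}\,\mathbb E_{z\sim P}\mathbb E_Y\big[\Lambda^rW_s(v_S^{t+a/2})\big]\le(h/b)^{r-1}\bar\Lambda^r\pi^{1-r/q}.$$
Since $b^{1/q}\le e$ and $0\le1/r-1/q\le1/2$, it follows that
$$(Pg_S^r)^{1/r}\le\frac{e\,h^{1-1/r}}b\,\bar\Lambda\,(1+b\pi)^{1/2}.$$
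By Cauchy–Schwarz, $q\ge2m$ and (15), the $L_m$ norm of the right-hand side is at most $3e\,h^{1-1/r}\|\bar\Lambda\|_q/b$.

Apply Jensen's inequality to (14). Then apply Lemma 1 conditionally, and integrate. Since $mh\le n$, we obtain
$$\|\Gamma\|_m\lesssim\frac{m\gamma}b+\frac{M_q+m\gamma}b\sum_{r\in\{2,m\}}\Big(\frac{mh}n\Big)^{1-1/r}\lesssim\frac1b\Big(m\gamma+M_q\sqrt{\frac{mh}n}\Big).$$

Finally, add the slots to $Q$ one at a time and sum (13) over the $b_+$ positive and the $b_-$ negative slots. By (11), the positive and negative parts of $\mathrm{gen}(S)$ both have $L_m$ norm $\lesssim m\gamma+M_q\sqrt{m\kappa}$. This proves (2). ∎

### B.3 Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** The claim is trivial if $n_+<16p$ or $n_-<8p$. Otherwise, let $\Phi$ be the top-fraction rule with $b_+=2$ and $b_-=b=\lfloor n_-/(8p)\rfloor\ge n_-/(16p)$. By (2), the claimed bound holds for $R^\Phi-R_S^\Phi$. It remains to compare these risks with $R^\alpha$ and $R_S^\alpha$.

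For a random variable $\xi\in[0,M]$, we have the standard identity
$$\min_t\{t+\alpha^{-1}\mathbb E(\xi-t)_+\}=\alpha^{-1}\int_0^M\min\{\alpha,\Pr(\xi>t)\}\,dt.$$
Fix a model, a positive pair and a level $t$. Let $u$ be the fraction of negatives whose loss exceeds $t$, in the sample or in the population. Let $\hat u$ be the corresponding fraction in the batch. Then $\hat u$ has mean $u$ and variance at most $u/b$. We claim that
$$0\le\min\{\alpha,u\}-\mathbb E\min\{\alpha,\hat u\}\le\sqrt{\alpha/b}.$$
The left inequality is Jensen's. For $u\le\alpha$, the right one follows from $\mathbb E|\hat u-u|\le\sqrt{u/b}$. For $u>\alpha$, it follows from the same estimate and $\min\{\alpha,\hat u\}\ge(\alpha/u)\min\{u,\hat u\}$.

Integrating over $t$ shows that $|R^\alpha-R^\Phi|$ and $|R_S^\alpha-R_S^\Phi|$ are both at most $M/\sqrt{\alpha b}\le4M\sqrt{p/(\alpha n_-)}$. ∎

**Proof of Corollary 2.** McDiarmid's inequality, applied for each fixed test triplet, gives $M_q\lesssim M+\gamma\sqrt{qn_{\max}}$. Use (1) with $b_+=2$ and $b_-=1$. Then $q\le5p$ and $\bar\kappa\le3/n_{\min}$. ∎

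### B.4 Proof of Theorem 2 and Supplements to Remarks 2 and 3

**Proof of Theorem 2.** The upper bound follows from (1) and $|\mathrm{gen}|\le M$. For the lower bound, it suffices to attain separately, up to constants, each of the three quantities
$$M\min\{1,\sqrt{pb_-/n_-}\},\qquad M\min\{1,\sqrt{pb_+/n_+}\},\qquad\min\{M,\gamma p\}.$$

*The sampling terms.* Take a constant algorithm and Bernoulli($\theta$) examples. For the first quantity, use the loss $Mz^-$ and put $(n,b)=(n_-,b_-)$. For the second, use the loss $M\tilde z^+$ and put $(n,b)=(n_+,b_+-1)$.

Let $u(S)$ be the fraction of $b$-subsets of the $n$ examples that contain only zeros. Then $\mathbb E_\theta u=(1-\theta)^b$ for every $\theta$, and $\mathrm{gen}=M(u-\mathbb E_\theta u)$.

Set $\theta=1/(2b)$, $\epsilon=\min\{1,\sqrt{pb/n}\}$ and $\theta'=(1-\epsilon)\theta$. Let $\mathcal L$ be the likelihood ratio of the $n$ examples under $\theta'$ relative to $\theta$. Interpolating between $L_1$ and $L_2$ gives
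$$\|\mathcal L\|_{p/(p-1)}\le(\mathbb E_\theta\mathcal L^2)^{1/p}\le(1+\epsilon^2/b)^{n/p}\le e.$$
By Hölder's inequality,
$$e\,\|u-\mathbb E_\theta u\|_p\ge(1-\theta')^b-(1-\theta)^b\ge b\theta\epsilon(1-\theta)^{b-1}\ge\epsilon/4.$$

*The stability term.* This lower bound is known for pointwise learning (Dewasurendra 2026; Nguyen-Cung and Nguyen 2026b). For completeness we give a short version, based on Dewasurendra's idea of selecting one extreme feature among many.

Let $n=n_+$. If $p\ge n/16$, the preceding example already has error of order $M$. So assume $p<n/16$. Put $k=\lfloor p\rfloor$ and $j_0=\lceil3n/4\rceil$, so that $j_0+k\le7n/8$. For $N\sim\mathrm{Bin}(n,1/2)$, let $\theta=\Pr(N>j_0)$ and $d=\lfloor1/(2\theta)\rfloor$. Then $1/4\le d\theta\le1/2$.

Let the positive examples be uniform on $\{0,1\}^d$, and let $N_c$ be the sum of their $c$-th coordinates. Define
$$A(S)_c=\min\{M,\gamma(N_c-j_0)_+\},\qquad\ell(w;z^+,\tilde z^+,z^-)=\max_cw_cz_c^+.\tag{16}$$
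This algorithm is $\gamma$-uniformly stable. Since the loss depends only on the anchor, both mined risks are plain averages.

The ratio $\Pr(N=j+1)/\Pr(N=j)$ is at most $1/3$ for $j\ge j_0$, and at least $1/7$ for $j<j_0+k$. Hence $\Pr(N=j_0+k)\ge7^{-k}\theta$. So with probability at least
$$d\theta\,7^{-k}(1-\theta)^{d-1}\ge7^{-k}/8,$$
one count equals $j_0+k$ and all the others are at most $j_0$. On this event, $|\mathrm{gen}|\ge\min\{M,\gamma k\}/4$. Therefore $\|\mathrm{gen}\|_p\gtrsim\min\{M,\gamma p\}$. ∎

**Supplement to Remark 2.** Let $n_+=n$, $n_-=N=n^2$ and $u=\log N$, with $n$ large. Let all examples be fair bits. Put
$$A(S)=\gamma\Big(\sum_kz_k^--\frac N2-\sqrt{Nu}\Big)_+,\qquad\ell(w;z^+,\tilde z^+,z^-)=wz^+.$$
The algorithm is $\gamma$-uniformly stable. By Hoeffding's inequality, $\mathbb E_S\ell\le\gamma Ne^{-2u}\le\gamma$. So the hypotheses of Chen et al. hold with $M=\gamma$.

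We use the reverse Chernoff bound (Klein and Young 2015): for $1\le u\le k/64$,
$$\Pr\big(\mathrm{Bin}(k,1/2)\ge k/2+2\sqrt{ku}\big)\ge e^{-72u}.$$
Apply it to both samples. With probability at least $e^{-144u}$,
$$|\mathrm{gen}|\ge\gamma\sqrt{Nu}\cdot2\sqrt{u/n}=2\gamma u\sqrt{N/n}.$$
This is of order $\gamma\sqrt n\log n$, which matches Corollary 2 at $\delta=e^{-144u}/2$. At this $\delta$, the bound stated by Chen et al. is $O(\gamma\log^2n)$. ∎

**Supplement to Remark 3.** Let $\Phi(v)=\operatorname{mean}_{i,j}\operatorname{median}_kv_{ijk}$, with $b_+=2$ and $b_-=b\ge17$ odd. Put $\epsilon=b^{-1/2}$, $k=\lceil\sqrt b\rceil$ and $M=\gamma k$. Use construction (16) on the negative examples, with $n=n_-$ and $j_0=\lceil(1/2+\epsilon)n\rceil$. As $n\to\infty$, the ratios of consecutive binomial probabilities give
$$\Pr(N\ge j_0+k\mid N>j_0)\to\Big(\frac{1-2\epsilon}{1+2\epsilon}\Big)^{k-1}\ge e^{-5}.$$
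So with probability bounded below by a universal constant, exactly one count $N_c$ exceeds $j_0$, and the loss equals $Mz_c^-$.

On this event, $R^\Phi=M/2$. In a batch drawn from $S$, the fraction of ones in coordinate $c$ has mean at least $1/2+\epsilon$ and variance at most $1/(4b)$. Chebyshev's inequality gives $R_S^\Phi\ge3M/4$. Hence $\|\mathrm{gen}\|_2\gtrsim\gamma\sqrt b$ for all large $n_\pm$, whereas the right-hand side of (1) at $p=2$ tends to $2\gamma$. ∎

### B.5 Proofs of Theorems 3 and 4

By Lemma 4(a) and uniform approximation, $\Phi$ is convex. It is also nondecreasing and $1$-Lipschitz for $|\cdot|_\infty$. So the batch loss is convex and $L$-Lipschitz in $w$.

**Proof of Theorem 3.** We follow the stability argument of Bassily et al. (2020). Fix the indices of all batches, and let $N$ be the largest number of batches that contain any one example. Let $d_t$ be the distance between the iterates on two neighboring samples. Projections are nonexpansive and subgradients are monotone, so
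$$d_{t+1}^2\le d_t^2+4\eta^2L^2+4\eta Ld_t\,\mathbb I[\text{batch }t\text{ contains the replaced example}].$$
Hence $d=\max_td_t$ satisfies $d^2\le4\eta^2L^2T+4\eta LNd$. Given the indices, SGD is therefore uniformly stable with
$$\gamma=2\eta L^2(\sqrt T+2N).$$

Each example belongs to a given batch with probability at most $\bar\kappa$. By the Chernoff and union bounds, $N\le2T\bar\kappa+\log((n_++n_-)/\delta)$ with probability at least $1-\delta$. Now apply (1) conditionally on the indices. ∎

**Proof of Theorem 4.** Suppose that two batches $B$ and $B'$ differ only in a slot of sign $\pm$. With $a=0$ in Lemma 4(c), the difference of their losses is $D(v(w;B))-D(v(w;B'))$. This is $4Lh_\pm/b_\pm$-Lipschitz in $w$, and the estimate passes to nonsmooth $\Phi$ by approximation. A given example belongs to a fraction $b_\pm/n_\pm$ of all batches. So $R_S^\Phi-R_{S'}^\Phi$ is $4L\kappa$-Lipschitz for neighboring samples $S$ and $S'$.

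Adding the strong convexity inequalities at the two minimizers gives
$$\sigma\|A(S)-A(S')\|^2\le4L\kappa\|A(S)-A(S')\|.$$
This proves the stability claim.

By the optimality of $A(S)$,
$$R^\Phi(A(S))-R^\Phi(w^*)\le\mathrm{gen}(S)+\big(R_S^\Phi(w^*)-R^\Phi(w^*)\big)+\tfrac\sigma2\|w^*\|^2.$$
Apply (2) to $A$ and to the constant algorithm $w^*$, and then use Markov's inequality. ∎
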